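\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand\bbR{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cM{\mathcal{M}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\abs[1]{\lvert #1\rvert}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\inner[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\begin{document}

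\title[Muckenhoupt criteria for the Brascamp-Lieb inequality]{Muckenhoupt criteria in $\bbR^n$ for the $L^2$-stability and the entropic form of the Brascamp-Lieb inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e^{-V}dx$ be a probability measure with $V\in\cC^2(\bbR^n)$ and $V''>0$. We prove that the variance Brascamp-Lieb inequality is $L^2$-stable if and only if $V'$ satisfies a Muckenhoupt-type condition attached to the caps of the sublevel sets of $V$. Stability is also equivalent to the super-Brascamp-Lieb hypothesis of B\"or\"oczky, Qiu, and Roberto. We then show that, up to constants depending only on $n$, the best super-Brascamp-Lieb rate and the best constant in the entropic Brascamp-Lieb inequality of Bobkov and Ledoux are found by testing on truncated Bregman divergences.
\end{abstract}

\maketitle

\section{Introduction and main results}

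In this paper we determine for which potentials the variance Brascamp-Lieb inequality is stable in $L^2$, and for which it has an entropic form. Throughout, $d\mu_V=e^{-V}dx$ is a probability measure whose potential is finite and $\cC^2$ on all of $\bbR^n$, with $V''>0$. Primes denote gradients and Hessians. The inequality \cite{BL76} reads
\begin{equation}\label{BL}
\Var_{\mu_V}(f)\le\cE(f)\coloneqq\int\Gamma(f)\,d\mu_V,\qquad\Gamma(f)\coloneqq\inner{(V'')^{-1}f',f'},
\end{equation}
for locally Lipschitz $f\in L^2(\mu_V)$. Up to additive constants, its extremisers are those functions $f_\theta=\inner{\theta,V'}$, $\theta\in\bbR^n$, which lie in $L^2(\mu_V)$. Write $\delta(f)=\cE(f)-\Var_{\mu_V}(f)$ for the deficit. We call \eqref{BL} \emph{$L^2$-stable} if there is a finite $C_V$ such that, for all $f$,
\begin{equation}\label{stable}
\inf_{\theta\in\bbR^n}\Var_{\mu_V}(f-f_\theta)\le C_V\,\delta(f).
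\end{equation}

Let us review what is known. Remainder terms in \eqref{BL} were found by Harg\'e \cite{Har08} and by Bolley, Gentil, and Guillin \cite{BGG18}. Cordero-Erausquin \cite{CE17} bounded the distance to the extremisers with constants depending on the potential. Machado and Ramos \cite[Theorem~1.1]{MR25} proved that for every $f$ there is a function $h$ of the form $\mathrm{const}+f_\theta$ with
\begin{equation}\label{MR}
\norm{f-h}_1^2\le C(n)\,\delta(f),
\end{equation}
and they showed that no such estimate, uniform in $V$, holds in $L^p$ for $p>1$. B\"or\"oczky, Qiu, and Roberto \cite{BQR26} introduced the \emph{super-Brascamp-Lieb inequality}
\begin{equation}\label{SBL}
\norm f_2^2\le\beta(s)\,\cE(f)+s\norm f_1^2,\qquad s\ge1,
\end{equation}
modelled on the super-Poincar\'e inequality of Wang \cite{Wan00}. For us $\beta(s)\le1$ is always the best constant, and $\beta_\infty=\lim_{s\to\infty}\beta(s)$. They deduced \eqref{stable} from \eqref{MR} when $\beta_\infty<1$, and raised the question of the threshold at which an improvement of the form \eqref{SBL} is lost. More recently Lam, Lu, and Russanov \cite{LLR26} proved $L^2$-stability for certain Gaussian measures with homogeneous weights on cones.

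The \emph{entropic Brascamp-Lieb inequality}
\begin{equation}\label{ent}
\Ent_{\mu_V}(f^2)\le C_{\mathrm{ent}}\,\cE(f)
\end{equation}
goes back to Bobkov and Ledoux \cite{BL00}, who showed that it can fail and that it holds when $V''$ is concave. Kolesnikov and Milman \cite[\S4]{KM16} obtained a curvature condition for it, and products of exponential power measures are treated in \cite{KM16,BQR26}. On the line, inequalities such as \eqref{SBL} and \eqref{ent} are characterised through Hardy's inequality \cite{Muc72,BG99,BR03}, see in particular \cite[Theorem~3.1]{BQR26}. For $n\ge2$ we know of no earlier explicit necessary and sufficient condition for \eqref{stable}, \eqref{SBL}, or \eqref{ent}.

We give such conditions for all three. The problems are affinely invariant, so we assume from now on that
\[ V(0)=\min V=0. \]
For $a\neq0$, consider the cap
\[ K_a=\{y:\ \inner{V'(a),y-a}\ge0,\ V(y)\le V(a)+1\}. \]
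Its widths define a norm $\norm q_a=\max_{y,z\in K_a}\inner{q,y-z}$. Put $p_a=V'(a)/\norm{V'(a)}_a$, and let
\[ \Omega_a=\Big\{x:\ \norm{V'(x)}_a\ge3,\ \ \Big\lVert\frac{V'(x)}{\norm{V'(x)}_a}-p_a\Big\rVert_a\le\frac18\Big\} \]
be the set where the gradient is large and nearly normal to the base of the cap. Our first result, Theorem~\ref{thm:stab}, says that \eqref{BL} is $L^2$-stable if and only if
\begin{equation}\label{cap}
\sup_{V(a)\ge1}B(a)<\infty,\qquad B(a)\coloneqq\frac1{\mu_V(K_a)}\int_{\Omega_a}\norm{V'}_a^2\,d\mu_V,
\end{equation}
and also if and only if $\beta_\infty<1$. The proof shows that \eqref{cap} with the first power in place of the square holds for every $V$, so \eqref{cap} is a kind of reverse H\"older inequality.

For the second result, let $D(z,x)=V(z)-V(x)-\inner{V'(x),z-x}$ be the Bregman divergence. By a \emph{tent} we mean a function
\[ u(x)=(r-D(z,x))_+,\qquad z\in\bbR^n,\ r>0. \]
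The energy of a tent can be written without second derivatives:
\begin{equation}\label{tent}
\cE(u)=\int u(x)\big(n+\inner{V'(x),z-x}\big)\,d\mu_V(x).
\end{equation}
Tents play the part that half-lines play in the criterion of Bobkov and G\"otze. Theorem~\ref{thm:rate} shows that they determine the rate $\beta$ up to dimensional constants, and that the best constant in \eqref{ent} satisfies
\begin{equation}\label{Blog}
B_{\log}\le C_{\mathrm{ent}}\le C(n)(1+B_{\log}),\qquad B_{\log}\coloneqq\sup_{u\text{ tent}}\frac{\norm u_2^2}{\cE(u)}\log\frac1{\mu_V(u>0)}.
\end{equation}
As an application, \eqref{stable} and \eqref{ent} hold for every polynomial potential in our class. On the other hand, \eqref{stable} fails for some potentials on the line with $V''\ge1$.

No symmetry, growth, or doubling condition on $V$ is needed in either theorem. We do not optimise the dependence on $n$, and we do not treat potentials that take the value $+\infty$.

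The two proofs share one idea. We cover $\bbR^n$ by cells adapted to $V$ and move the mass of each point along a chain of $J$ distinct cells. If the mass passing through each cell is at most a fixed multiple of the weight of that cell, then averaging over the place where the mass stops gains a factor $1/J$. The cells are built in \S2. Stability is treated in \S3, and the super-Brascamp-Lieb and entropic inequalities in \S4, whose main theorem does not depend on \S3.

\section{Cells and chains adapted to the potential}

In this section we collect the common tools. We write $\mu=\mu_V$. The letters $C,c$ denote positive constants which depend only on $n$ unless indicated, and $\approx$ means equality up to such factors. Test functions are locally Lipschitz and in $L^2(\mu)$. Since $V''$ is locally bounded above and below, it makes no difference to require them to be smooth.

We shall integrate by parts in the form
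\begin{equation}\label{ibp}
\int\inner{h',X}\,d\mu=\int h\,\big(\inner{V',X}-\dv X\big)\,d\mu,
\end{equation}
where $h$ is bounded and $X$ is $\cC^1$ and $O(1+\abs x)$ near the support of $h$. Each use is justified by inserting cutoffs $\chi(x/r)$ increasing to $1$. The term containing $\chi'$ tends to zero, and the others are handled by monotone or dominated convergence. For instance, a tent satisfies $u'=V''(x)(z-x)$ on $\{u>0\}$. Hence $\Gamma(u)=\inner{u',z-x}$, and \eqref{ibp} gives \eqref{tent}.

The first lemma is a rescaling of \eqref{BL}. The same device appears in the stability theory of optimal transport \cite{DM23}.

\begin{lemma}\label{lem:poinc}
Let $A\subset\bbR^d$ be a convex body, and let $\phi\in\cC^2(A)$ be convex with oscillation at most $\eta$. Let $h$ be Lipschitz, and suppose that almost everywhere $\inner{h',\xi}^2\le G\inner{\phi''\xi,\xi}$ for all $\xi$, where $G\ge0$. Then, with $h_A$ the Lebesgue mean of $h$,
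\[ \int_A(h-h_A)^2\le e\,\eta\int_AG. \]
\end{lemma}

\begin{proof}
Adding $\eps\abs\cdot^2$ and letting $\eps\to0$, we may assume $\phi''>0$. We may also assume $0\le\phi\le\eta$. Apply the Brascamp-Lieb inequality, which is valid on convex domains, to the weight $e^{-\phi/\eta}$ on $A$. This weight lies between $1/e$ and $1$.
\end{proof}

Fix $0<\eta\le2$. Put $\Delta_y(v)=V(y+v)+V(y-v)-2V(y)$ and
\[ N_y=\{v:\ V(y\pm v)\le V(y)+1,\ \Delta_y(v)\le\eta\}. \]
When $\eta=2$ the last constraint is redundant. The set $N_y$ is the unit ball of a norm $\abs\cdot_y$. We write
\[ Q(y,r)=y+rN_y,\qquad m(y)=e^{-V(y)}\vol(N_y). \]
These cells are versions of Macbeath regions \cite{Mac52}, and the next lemma is the analogue of their engulfing property \cite{ELR70}.

\begin{lemma}\label{lem:cell}
If $\abs v_y\le1$, then $\abs{V(y+v)-V(y)}\le\abs v_y$ and $D(y+v,y)\le\Delta_y(v)\le\eta\abs v_y$. If $z\in Q(y,\frac14)$, then $\frac14\abs\cdot_y\le\abs\cdot_z\le4\abs\cdot_y$.
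\end{lemma}

\begin{proof}
The first statement follows from convexity and $\Delta_y(v)=D(y+v,y)+D(y-v,y)$. For the second, let $w=z-y$. If $\abs v_y\le\frac14$, then $V(z\pm v)\le V(y)+\frac12\le V(z)+1$ and $\Delta_z(v)\le D(z+v,y)+D(z-v,y)\le\eta$. Thus $\abs v_z\le1$. Conversely, let $\abs v_z\le1$. From
\[ V(y\pm v/2)\le\tfrac12V(z\pm v)+\tfrac12V(y-w) \]
we get $V(y\pm v/2)\le V(y)+1$ and $\Delta_y(v/2)\le\frac12\Delta_z(v)+\Delta_y(w)\le\eta$. Thus $\abs v_y\le2$.
\end{proof}

We now make the usual covering for a slowly varying metric \cite[\S1.4]{Hor83}. Choose a maximal family of disjoint cells $Q(y_i,\frac1{200})$. Let $Q_i=Q(y_i,\frac14)$, let $U_i$ be the interior of $Q(y_i,\frac18)$, and put $V_i=V(y_i)$ and $m_i=m(y_i)$. Write $i\sim j$ if $U_i\cap U_j\ne\emptyset$. Lemma~\ref{lem:cell} has the following consequences.
\begin{itemize}
\item The $U_i$ cover $\bbR^n$. Indeed $Q(y,\frac1{200})$ meets some $Q(y_i,\frac1{200})$, and then $\abs{y-y_i}_{y_i}\le\frac{17}{200}$.
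\item Each $y$ lies in at most $C$ of the $Q_i$. Indeed the corresponding disjoint cells lie in $Q(y,2)$ and have volume at least $c\vol(N_y)$. Also $m(y)\approx m_i\approx\mu(Q_i)$ for $y\in Q_i$.
\item If $i\sim j$, then $\abs{V_i-V_j}\le\frac14$ and the two norms differ by a factor at most $16$. Moreover $Q_i\cap Q_j$ contains $Q(z,\frac1{32})$ for any $z\in U_i\cap U_j$, so $\vol(Q_i\cap Q_j)\approx\vol(Q_i)\approx\vol(Q_j)$.
\end{itemize}

For $\kappa\ge1$, define the \emph{shadow}
\[ S_\kappa(y)=\{x:\ \abs{x-y}_y\le\kappa(\kappa+V(x)-V(y))\}. \]
On it $e^{-V(x)}\le e^{-V(y)}e^{\kappa-\abs{x-y}_y/\kappa}$. Integrating this bound, and using Lemma~\ref{lem:cell} for the inclusion, we find
\begin{equation}\label{shadow}
\mu(S_\kappa(y))\le n!\,\kappa^ne^\kappa\,m(y),\qquad S_\kappa(y)\subset S_{5\kappa}(y_i)\quad\text{if }y\in Q_i.
\end{equation}

A \emph{chain} of length $k$ is a sequence $i_0\sim\dots\sim i_k$ of distinct indices.

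\begin{lemma}\label{lem:chain}
Let $\gamma$ be a continuous curve starting at $z\in U_{i_0}$, and let $J\ge1$ be an integer. Either there is a chain of length $J$ starting at $i_0$ all of whose sets $U_i$ meet $\gamma$, or every $y\in\gamma$ satisfies $\abs{V(y)-V(z)}\le J/4$ and $\abs{y-z}_z\le C^J$.
\end{lemma}

\begin{proof}
The indices $i$ with $U_i\cap\gamma\neq\emptyset$ form a connected graph. If the first alternative fails, each of them is joined to $i_0$ by a shortest path with fewer than $J$ steps. Compare the values of $V$ and the norms along this path.
\end{proof}

Finally, suppose that numbers $h_i$ and $\nu_i\ge0$ satisfy $(h_i-h_j)^2\le C(\nu_i+\nu_j)$ for consecutive indices of a chain of length $k\le J$. This holds when they are the means and variances of one function on sets of which consecutive ones share a fixed fraction of their volumes. By the Cauchy-Schwarz inequality,
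\begin{equation}\label{chain1}
h_{i_0}^2\le2h_{i_k}^2+CJ\sum_{l\le k}\nu_{i_l}.
\end{equation}
If the length is exactly $J$, averaging \eqref{chain1} over the initial segments of the chain gives
\begin{equation}\label{chain2}
h_{i_0}^2\le\sum_{l\le J}\Big(\frac2Jh_{i_l}^2+CJ\nu_{i_l}\Big).
\end{equation}

\section{A Muckenhoupt criterion for $L^2$-stability}

This section is devoted to the stability theorem. With $B(a)$ as in \eqref{cap}, set $B_\infty=\limsup_{\abs a\to\infty}B(a)$.

\begin{theorem}\label{thm:stab}
Let $e^{-V}dx$ be a probability measure with $V\in\cC^2(\bbR^n)$, $V''>0$, and $V(0)=\min V=0$. The following are equivalent.
\begin{itemize}
\item[(i)] The Brascamp-Lieb inequality \eqref{BL} is $L^2$-stable.
\item[(ii)] The super-Brascamp-Lieb inequality \eqref{SBL} holds with $\beta(s)<1$ for some $s$.
\item[(iii)] $\sup_{V(a)\ge1}B(a)<\infty$.
\end{itemize}
Moreover, with constants depending only on $n$,
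\begin{equation}\label{twosided}
c\,(1+B_\infty)\le\frac1{1-\beta_\infty}\le C\,(1+B_\infty)^4.
\end{equation}
\end{theorem}

We put $\cQ(f)=\cE(f)-\norm f_2^2$, so that \eqref{SBL} becomes
\begin{equation}\label{SBL2}
(1-\beta(s))\norm f_2^2\le\beta(s)\cQ(f)+s\norm f_1^2.
\end{equation}

\subsection{Stability and the super-Brascamp-Lieb inequality}

Assume (i). The extremisers form a finite-dimensional subspace of $L^2(\mu)$, on which $\norm\cdot_2\le C_V\norm\cdot_1$. If $h$ is the extremiser nearest to $f$, then $\norm{f-h}_2^2\le C_V\delta(f)$ and $\norm h_1\le\norm f_1+\norm{f-h}_2$. Hence, with a larger $C_V$,
\[ \norm f_2^2\le C_V\big(\delta(f)+\norm f_1^2\big)\le C_V\big(\cE(f)-\norm f_2^2+2\norm f_1^2\big). \]
This is (ii).

Assume (ii). We first check that $V'\in L^2(\mu)$. For $\theta\ne0$, the function $f=(f_\theta-\eps D(0,\cdot))_+$ is $\eps$ times the tent with $z=\theta/\eps$ and $r=V(z)$. By \eqref{tent},
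\[ \cQ(f)=\eps\int f\,(n-V)\,d\mu\le\eps n\norm{f_\theta}_1. \]
Here $\norm{f_\theta}_1<\infty$, because $e^{-V}$ decays exponentially and is unimodal on lines. Letting $\eps\to0$ in \eqref{SBL2} gives $(f_\theta)_+\in L^2(\mu)$ for every $\theta$, as claimed.

The rest is the argument of \cite[Theorem~2.1]{BQR26}. We have $\cE(f_\theta)=\norm{f_\theta}_2^2<\infty$. If $\cE(f)<\infty$, then $\inner{\theta,f'}$ and $ff_\theta$ are $\mu$-integrable and have the same integral. It follows that $\delta(f-h)=\delta(f)$ for every extremiser $h$. Apply \eqref{SBL2} to $f-h$, with $h$ given by \eqref{MR}. Since $\cQ\le\delta$,
\[ (1-\beta(s))\norm{f-h}_2^2\le(1+Cs)\,\delta(f), \]
which is (i).

\subsection{Necessity of the cap condition}

Assume $\beta(s)<1$. We shall prove
\begin{equation}\label{nec}
B(a)\le C\,\frac{1+s\mu(K_a)}{1-\beta(s)}.
\end{equation}
This gives (iii). It also gives the first inequality in \eqref{twosided}, because $\mu(K_a)\to0$ as $\abs a\to\infty$.

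Fix $a$ and let $t=V(a)$. By John's theorem we may choose linear coordinates in which $\abs q\le\norm q_a\le\sqrt n\abs q$. In these coordinates $d\mu=Z^{-1}e^{-V}dx$ for some $Z$. All widths of $K_a$ lie between $1$ and $\sqrt n$, so $\mu(K_a)\approx Z^{-1}e^{-t}$. Let $\Omega\supset\Omega_a$ be defined like $\Omega_a$, with $\frac14$ in place of $\frac18$. We claim that
\begin{equation}\label{loc}
V(x)\ge t\quad\text{and}\quad\abs{x-a}\le C(1+V(x)-t)\qquad\text{for }x\in\Omega.
\end{equation}
This is clear if $x\in K_a$. Otherwise put $q=V'(x)$, pick $b\in K_a$ with $\inner{p_a,b-a}=1$, and let $w=(a+b)/2$, so that $t\le V(w)\le t+\frac12$. Let $y$ be the point where the segment $[w,x]$ leaves $K_a$. The convex function $V-\inner{q,\cdot}$ is minimal at $x$, so
\[ \inner{q,w-y}\le V(w)-V(y)\le\tfrac12. \]
If $y$ were on the base of the cap, we would have $\inner{q,w-y}\ge\norm q_a(\frac12-\frac14)\ge\frac34$. Hence $V(y)=t+1$. Writing $x=w+\lambda(y-w)$ with $\lambda\ge1$, convexity gives $V(x)\ge t+\lambda/2$, and \eqref{loc} follows.

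Let $H=\dv(V'/\abs{V'})\ge0$ be the sum of the principal curvatures of the level sets. On $\{V=\tau\}\times(0,1)$, the normal map $(x,r)\mapsto x+rV'/\abs{V'}$ is injective and has Jacobian at least $1+rH$. By \eqref{loc}, the integral of $1+H$ over $\{V=\tau\}\cap\Omega$ is therefore at most $C(1+\tau-t)^n$. The coarea formula yields
\begin{equation}\label{curv}
\int_\Omega\abs{V'}(1+H)\,d\mu\le CZ^{-1}\int_t^\infty(1+\tau-t)^ne^{-\tau}d\tau\le C\mu(K_a).
\end{equation}

Choose a positively $1$-homogeneous function $G$, smooth off the origin, with $0\le G(q)\le\abs q$. We require $G(q)=\abs q$ when $q/\norm q_a$ is within $\frac18$ of $p_a$ in the norm $\norm\cdot_a$, and $G(q)=0$ when it is not within $\frac14$. The derivatives of $G$ of order at most two can be taken bounded by $C$ on the unit sphere. For $0<\eps\le1$ let
\[ f=\big(G(V')-3-\eps D(a,\cdot)\big)_+ . \]
This function vanishes off $\Omega$. It is bounded, because tangent planes lie below $V$ and so $D(a,x)\ge\eps^{-1}\abs{V'(x)}-\max_{\abs{y-a}\le1/\eps}V(y)$.

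On $\{f>0\}$ we have $f'=V''X$ with $X=G'(V')-\eps(x-a)$. Euler's identity and \eqref{loc} give
\[ \inner{V',X}=f+3-\eps(V-t)\le f+3. \]
Since $G''(q)q=0$ and $\norm{G''(q)}\le C/\abs q$, we also have $-\dv X\le CH+n$. Thus \eqref{ibp} and \eqref{curv} show that $\cQ(f)\le C\mu(K_a)$ and $\norm f_1\le C\mu(K_a)$. Insert these bounds in \eqref{SBL2} and let $\eps\to0$. On $\Omega_a$ the function $f$ increases to $(\abs{V'}-3)_+$, and $\mu(\Omega_a)\le C\mu(K_a)$ by \eqref{curv}. This proves \eqref{nec}.

\subsection{Sufficiency of the cap condition}

Assume that $B(a)\le B$ whenever $V(a)\ge T_0$, where $B,T_0\ge1$. We shall prove $(1-\beta_\infty)^{-1}\le CB^4$, which completes the proof of Theorem~\ref{thm:stab}.

We cannot afford to lose a constant factor in $\cE$, so we first make a ground state transform. Put
\[ R(x)=\inner{x,V'(x)},\qquad W=R-V=D(0,\cdot). \]
Since $W'=V''x$, the function $W$ increases along rays and is bounded below by a positive constant outside any neighbourhood of the origin. Define
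\[ \cM(g)=\int W^2g^2\,d\mu,\qquad\cF(g)=\int W^2\Gamma(g)\,d\mu,\qquad\cP(g)=\int VWg^2\,d\mu. \]
Let $f$ be bounded and vanish on $\{V\le2n\}$, and let $g=f/W$. Then $W^2\Gamma(g)=\Gamma(f)-\inner{x,(f^2/W)'}$, so \eqref{ibp} gives
\begin{equation}\label{ground}
\cQ(f)=\cF(g)+\int(V-n)Wg^2\,d\mu\ge\cF(g)+\tfrac12\cP(g).
\end{equation}
The main step is the following Hardy inequality.

\begin{proposition}\label{prop:hardy}
There is $T=T(n,B,T_0)\ge2n$ with the following property. Let $w,L>0$, and let $g$ be bounded and vanish outside $\{V\ge T\}\cap\{w\le W\le e^Lw\}$. Then
\[ \cM(g)\le CB\,\cP(g)+CB^2(B+L)\,\cF(g). \]
\end{proposition}

We prepare the proof with two lemmas. Use the cells of \S2 with $\eta=2$, and set $\rho(y)=\abs y_y$ and $\rho_i=\rho(y_i)$. If $V(y)\ge1$, then $V(2y)\ge V(y)+1$, while $V\le V(y)$ on $[0,y]$. Hence
\begin{equation}\label{rho}
\rho(y)\ge1,\qquad V\big((1+1/\rho(y))\,y\big)=V(y)+1.
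\end{equation}
If $V_i\ge1$, Lemma~\ref{lem:cell} gives $\rho_i/6\le\rho\le6\rho_i$ on $Q_i$. Call the index $i$ \emph{thin} if $V_i\ge T_0+6$ and $\rho_i\ge24V_i$. Call it \emph{terminal} if, in addition, $\rho_i\le1000V_i$.

The weight $W$ may be much smaller than $\rho_i$ on $Q_i$. For this reason we do not average $g$ over $Q_i$, but over a piece of the graph of $V$ lying further out. The map $(x,\sigma)\mapsto(y,t)=(\sigma x,\sigma V(x))$, for $x\ne0$ and $\sigma>0$, is injective, since $\partial_\sigma[\sigma V(y/\sigma)]=-W(y/\sigma)<0$. Its Jacobian is $\sigma^nW(x)$. We regard $x$ and $\sigma$ as functions of $(y,t)$ on its image, and put
\[ \hat g(y,t)=g(x),\qquad A_i=Q_i\times[V_i+2,V_i+5]. \]

\begin{lemma}\label{lem:box}
If $i$ is thin, then $\hat g$ is defined on $A_i$, and $t\le V(x)\le t+6$ there. Let $g_i$ and $\nu_i$ be the Lebesgue mean and variance of $\hat g$ on $A_i$. Then
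\begin{equation}\label{box1}
\sum_{i\text{ thin}}m_i\rho_i^2g_i^2\le C\cM(g),\qquad\sum_{i\text{ terminal}}m_i\rho_i^2g_i^2\le C\cP(g).
\end{equation}
If $I$ is a set of thin indices on which $\log\rho_i$ varies by at most $L'$, then
\begin{equation}\label{box2}
\sum_{i\in I}m_i\rho_i^2\nu_i\le C(1+L')\,\cF(g).
\end{equation}
\end{lemma}

\begin{proof}
Let $(y,t)\in A_i$. Then $1\le t-V(y)\le6$, $t\le2V_i\le\rho(y)/2$, and $\rho(y)\ge24$. By \eqref{rho} and convexity, $V(\lambda y)-\lambda t$ is negative at $\lambda=1+1/\rho(y)$ and nonnegative at $\lambda=1+12/\rho(y)$. It has a zero $\lambda$ in between, and then $x=\lambda y$, $\sigma=1/\lambda\ge\frac23$, and $V(x)=\lambda t\in[t,t+6]$. Moreover
\begin{equation}\label{sigma}
1-\sigma\approx1/\rho_i,\qquad(1-\sigma)W(x)\ge t-V(y)\ge1,
\end{equation}
where the second estimate comes from $V(y)\ge V(x)-(1-\sigma)R(x)$ and $t=\sigma V(x)$.

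The boxes have bounded overlap, and $m_i/\vol(A_i)\approx e^{-V(x)}$ on $A_i$. Let $I$ be any set of thin indices, $F\ge0$, and $k\in\{1,2\}$. Changing variables,
\begin{equation}\label{cov}
\sum_{i\in I}\frac{m_i\rho_i^k}{\vol(A_i)}\int_{A_i}F(x)\,dy\,dt\le C\int F(x)W(x)\int_{\Sigma(x)}\frac{d\sigma}{(1-\sigma)^k}\,d\mu(x),
\end{equation}
where $\Sigma(x)=\{\sigma:(\sigma x,\sigma V(x))\in\bigcup_{i\in I}A_i\}$. Take $F=g^2$ and $k=2$. By \eqref{sigma} the inner integral is at most $W(x)$. If all indices in $I$ are terminal, then $1-\sigma\ge c/V(x)$ on $\Sigma(x)$, and the inner integral is at most $CV(x)$. This proves \eqref{box1}.

Next, differentiate $\sigma V(y/\sigma)=t$ twice along a line in the variables $(y,t)$. This gives
\[ W(x)\,\ddot\sigma=\sigma\inner{V''(x)\dot x,\dot x}. \]
So $\sigma$ is convex on $A_i$, and the derivative of $\hat g$ along the line has square at most $\Gamma(g)\inner{V''\dot x,\dot x}\le2W\Gamma(g)\,\ddot\sigma$. The oscillation of $\sigma$ on $A_i$ is at most $C/\rho_i$. By Lemma~\ref{lem:poinc},
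\[ \nu_i\le\frac C{\rho_i\vol(A_i)}\int_{A_i}W(x)\Gamma(g)(x)\,dy\,dt. \]
Now use \eqref{cov} with $F=W\Gamma(g)$ and $k=1$. By \eqref{sigma} the inner integral is at most $C+L'$, and \eqref{box2} follows.
\end{proof}

The cap condition is used only in the next lemma.

\begin{lemma}\label{lem:curve}
For $V(x)\ge2$ let $x^-=(1-\frac1{2R(x)})x$. Then
\begin{equation}\label{xminus}
V(x)-\tfrac12\le V(x^-)\le V(x),\qquad W(x)/3\le\rho(x^-)\le2R(x).
\end{equation}
There are continuous curves $\gamma_x$ from $x^-$ to $\{V\le2\}$, and Borel sets $E_i$ for thin $i$, such that
\begin{equation}\label{load}
\int_{E_i}W^2\,d\mu\le CB\,m_i\rho_i^2
\end{equation}
and such that $x\in E_i$ whenever $\gamma_x$ meets $U_i$ and $V(x)\le2V_i$.
\end{lemma}

\begin{proof}
Let $z_a$ be the centroid of $K_a$. We use the classical inclusion $-(K_a-z_a)\subset n(K_a-z_a)$. Since $V(a)\le V\le V(a)+1$ on $K_a$, it gives the first of the inclusions
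\begin{equation}\label{capcell}
K_a-z_a\subset nN_{z_a},\qquad N_{z_a}\subset2(K_a-K_a).
\end{equation}
For the second, let $v\in N_{z_a}$, and change its sign so that $\inner{V'(a),v}\ge0$. Then $\frac12(a+z_a+v)\in K_a$, which suffices.

Fix $x$ and put $q=V'(x)$. Let $a(t)$ maximise $\inner{q,\cdot}$ on $\{V\le t\}$, and let $h(t)$ be the maximum. Then $V(a(t))=t$, the vector $q$ is a positive multiple of $p_{a(t)}$, and $\norm q_{a(t)}=h(t+1)-h(t)$. The tangent plane at $x$ shows that $h(t)\le h(V(x))+t-V(x)$. So $\norm q_{a(t)}$ is at most $1$ at $t=V(x)$ and at least $1$ at $t=V(x)-1$. Choose $t_0$ in between with $\norm q_{a(t_0)}=1$, and note that $x\in K_{a(t_0)}$. The curve $\gamma_x$ is the segment from $x^-$ to $z_{a(t_0)}$, followed by the arc $z_{a(t)}$ with $t$ decreasing from $t_0$ to $1$.

Suppose first that $y$ lies on the segment. The inequalities
\[ \inner{q,y-x}\ge-1,\qquad V\big(y\pm\tfrac1n(y-x)\big)\le V(x)+1 \]
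hold at both endpoints, hence at $y$. They imply $\abs{V(y)-V(x)}\le1$ and $\abs{x-y}_y\le2n$, so that $x\in S_{2n}(y)$. With $\eps=3/(R(x)-1)$ they also imply
\[ V((1+\eps)y)\ge V(x)+\inner{q,y-x}+\eps\inner{q,y}\ge V(x)+2\ge V(y)+1. \]
Thus $\rho(y)\ge(R(x)-1)/3\ge W(x)/3$. The rest of \eqref{xminus} follows from $\inner{q,x^--x}=-\frac12$ and $(1+\frac1{2R(x)})x^-\in[0,x]$. If $y\in U_i$ with $i$ thin, we conclude that $x$ belongs to $S_{10n}(y_i)\cap\{W\le18\rho_i\}$. By \eqref{shadow}, this set satisfies \eqref{load}.

Suppose next that $z_a\in U_i$, where $a=a(t)$, $t\le t_0$, $i$ is thin, and $V(x)\le2V_i$. Since $\inner{p_a,x-a}\ge0$, convexity gives $x\in a+\lambda(K_a-a)$ with $\lambda=\max(1,V(x)-V(a))$. By \eqref{capcell}, $x\in S_{3n}(z_a)\subset S_{15n}(y_i)$. Also $\lambda\le2V_i\le\rho_i$, and $\inner{p_a,a}\le\inner{p_a,z_a}\le2\rho(z_a)$ by \eqref{capcell}. Therefore
\begin{equation}\label{Wbound}
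W(x)\le\inner{q,x}\le\norm q_a\big(\inner{p_a,a}+\lambda\big)\le13\rho_i\norm q_a.
\end{equation}

Now consider all $a$ with $z_a\in U_i$. They satisfy $V(a)\ge T_0$. By \eqref{capcell}, $\mu(K_a)\le Cm_i$, and the norms $\norm\cdot_a$ are all equivalent, within a factor $C$, to the dual norm of $\abs\cdot_{y_i}$. We can therefore select at most $C$ of these points, $a_1,a_2,\dots$, so that every $p_a$ satisfies $\norm{p_a-p_{a_j}}_{a_j}\le\frac1{16}$ for some $j$. For our point $x$ and this $j$, the vector $q/\norm q_{a_j}$ is within $\frac18$ of $p_{a_j}$. Hence either $x\in\Omega_{a_j}$ or $\norm q_{a_j}<3$. By \eqref{Wbound}, $x$ belongs to
\[ \big(S_{15n}(y_i)\cap\{W\le C\rho_i\}\big)\ \cup\ \bigcup_j\big(\Omega_{a_j}\cap\{W\le C\rho_i\norm{V'}_{a_j}\}\big). \]
We take this set as $E_i$, with $C\ge18$ so that it includes the set found for the segment. It satisfies \eqref{load} by \eqref{shadow} and the hypothesis $B(a_j)\le B$.
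\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hardy}]
Let $J$ be an integer to be chosen, and put $T=2T_0+J+2n+12$. The set $\{W<1000V\}$ contributes at most $1000\cP(g)$ to $\cM(g)$. It remains to integrate over
\[ E=\{x:\ g(x)\ne0,\ W(x)\ge1000V(x)\}. \]

For $x\in E$, let $i_0$ be the first index with $x^-\in U_{i_0}$. Along $\gamma_x$ the potential drops by more than $J/4$. So Lemma~\ref{lem:chain} gives a chain of length $J$ from $i_0$ whose sets $U_i$ meet $\gamma_x$. Its indices satisfy
\[ V_i\ge V(x)-1-J/4\ge V(x)/2\ge T_0+6. \]
The index $i_0$ is thin, since $\rho_{i_0}\ge W(x)/18$ by \eqref{xminus}. If an index $i$ of the chain is thin and not terminal, then the next index $j$ is thin, since $\rho_j\ge\rho_i/36\ge27V_i\ge24V_j$. Stop the chain at its first terminal index, if there is one. All the remaining indices are thin and satisfy $x\in E_i$. By \eqref{xminus} they belong to
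\[ I=\{i\text{ thin}:\ C^{-J}w\le\rho_i\le C^Je^Lw\}. \]

For $\tau\in[3,4]$ put $\tilde g(x,\tau)=\hat g(x^-,V(x)+\tau)$. The point $(x^-,V(x)+\tau)$ lies in $A_{i_0}$. We have
\begin{equation}\label{three}
g(x)^2\le3\big(g(x)-\tilde g(x,\tau)\big)^2+3\big(\tilde g(x,\tau)-g_{i_0}\big)^2+3g_{i_0}^2,
\end{equation}
and we integrate each term against $W^2d\mu\,d\tau$ on $E\times[3,4]$.

For the first term, $\tilde g(x,\tau)$ is the value of $g$ at a point $x^+$ on the ray through $x$, with $V(x)\le V(x^+)\le V(x)+10$. Let $v(r)$ be the restriction of $V$ to this ray, and let $r=\abs x$ and $r^+=\abs{x^+}$. Since $(\partial_rg)^2\le v''\Gamma(g)$ and $\partial_rW=rv''$,
\[ (g(x)-g(x^+))^2\le\int_r^{r^+}\frac{v''}{W^2}\ \int_r^{r^+}W^2\Gamma(g)\le\frac1{rW(x)}\int_r^{r^+}W^2\Gamma(g). \]
Multiply by $W^2e^{-v}r^{n-1}$, and use $W/r\le v'$ and Fubini's theorem. For fixed $r_1$, the integral of $v'e^{-v}r^{n-1}$ over $\{r\le r_1:\ v(r)\ge v(r_1)-10\}$ is at most $e^{10}e^{-v(r_1)}r_1^{n-1}$. So the first term contributes at most $C\cF(g)$.

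For the second term, the map $x\mapsto x^-$ acts on each ray by $r\mapsto r-1/(2v'(r))$. This has derivative at least $1$, and its value is at least $r/2$ on $E$. Hence $(x,\tau)\mapsto(x^-,V(x)+\tau)$ is injective on $E\times[3,4]$, with Jacobian at least $2^{1-n}$. Since $W(x)^2e^{-V(x)}\le C\rho_{i_0}^2e^{-V_{i_0}}$, the second term contributes at most $C\sum_{i\in I}m_i\rho_i^2\nu_i$.

For the third term, adjacent boxes share a fixed fraction of their volumes. We use \eqref{chain1} if the chain was stopped and \eqref{chain2} otherwise, and obtain
\[ g_{i_0}^2\le\sum_{i\in I}\one_{E_i}(x)\Big(\frac2Jg_i^2+2g_i^2\,\one_{\{i\text{ terminal}\}}+CJ\nu_i\Big). \]
Integrate this with \eqref{load} and apply Lemma~\ref{lem:box}. Altogether,
\[ \cM(g)\le\frac{C_0B}J\cM(g)+CB\,\cP(g)+CBJ(J+L)\,\cF(g) \]
with $C_0=C_0(n)$. Since $\cM(g)<\infty$, the choice $J=\lceil2C_0B\rceil$ finishes the proof.
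\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:stab}]
Let $f$ be bounded with $\cE(f)<\infty$. Suppose first that $f$ vanishes on $\{V\le T\}$, and put $g=f/W$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. For $L\ge B$ let $g^{(k)}=g\,\chi(2L^{-1}\log W-k)$. The forms $\cM$ and $\cP$ are additive over these pieces. The cross terms in $\sum_k\Gamma(g^{(k)})$ cancel, so
\[ \sum_k\cF(g^{(k)})\le\cF(g)+\frac C{L^2}\int g^2\Gamma(W)\,d\mu. \]
Since $gW'=f'-Wg'$, the last integral is at most $2\cE(f)+2\cF(g)\le2\norm f_2^2+4\cQ(f)$, by \eqref{ground}. Summing Proposition~\ref{prop:hardy} over $k$ and using \eqref{ground} again,
\[ \norm f_2^2\le CB^2L\,\cQ(f)+CB^2L^{-1}\norm f_2^2. \]
Taking for $L$ a large multiple of $B^2$ gives $\norm f_2^2\le CB^4\cQ(f)$. In other words, $\norm f_2^2\le\beta_0\cE(f)$ with $(1-\beta_0)^{-1}=1+CB^4$.

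For general bounded $f$, choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ equals $1$ on $\{V\le T\}$ and is supported in a cube $A$. Then $\cE(\chi_1f)+\cE(\chi_2f)\le\cE(f)+C_V\int_Af^2d\mu$. Applying the previous estimate to $\chi_2f$,
\[ \norm f_2^2\le\beta_0\cE(f)+(C_V+1)\int_Af^2\,d\mu. \]
On $A$, both $V$ and $V''$ are bounded. The Poincar\'e inequality on small subcubes therefore gives $\int_Af^2d\mu\le\eps\cE(f)+C_{V,\eps}\norm f_1^2$ for every $\eps>0$. Truncation removes the assumption that $f$ is bounded, and so $\beta_\infty\le\beta_0$. Thus (iii) implies (ii). Taking $B=1+B_\infty$ and $T_0$ large gives the second inequality in \eqref{twosided}.
\end{proof}

\begin{example}
Let $n=1$ and $a>0$. Then $K_a=[a,a+\ell]$ with $V(a+\ell)=V(a)+1$, and $\norm q_a=\ell\abs q$. We have $\ell V'(a)\le1\le\ell V'(a+\ell)$ and $\mu([a,\infty))\approx\ell e^{-V(a)}$. It follows that
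\[ 1+B(a)\approx1+\ell e^{V(a)}\int_a^\infty V'^2\,d\mu. \]
Hence \eqref{BL} is $L^2$-stable if and only if
\[ \limsup_{a\to\infty}\ \frac{e^{V(a)}}{V'(a)}\int_a^\infty V'^2e^{-V}dx<\infty \]
and the same holds for $V(-x)$. This is so if $V''\le\kappa V'^2$ near infinity for some $\kappa<1$. At $\kappa=1$ the density $e^{-V}$ may be affine. If it is affine on an interval over which $V$ increases by $k$, then the quotient above is at least $k$ at the left endpoint. Alternating such intervals, for $k\to\infty$, with long stretches on which $V''=1$, one obtains a single potential $V\in\cC^2(\bbR)$ with $V''\ge1$ for which \eqref{stable} fails and $\beta\equiv1$.
\end{example}

\section{The super-Brascamp-Lieb inequality: best rate and entropic form}

In this section we show that \eqref{SBL} and \eqref{ent} need only be tested on tents. For $s\ge2$ define
\[ b(s)=\sup\Big\{\frac{\norm u_2^2}{\cE(u)}:\ u\text{ a tent},\ \mu(u>0)\le\frac1s\Big\}. \]
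This is positive, because the support of a tent shrinks to its centre as $r\to0$.

\begin{theorem}\label{thm:rate}
Let $e^{-V}dx$ be a probability measure with $V\in\cC^2(\bbR^n)$ and $V''>0$. There is $C$ depending only on $n$ such that the following holds.
\begin{itemize}
\item[(i)] For all $s\ge2$, one has $b(s)\le2\beta(s/2)$ and $\beta(Cs)\le C\,b(s)$.
\item[(ii)] The best constant in \eqref{ent} satisfies $B_{\log}\le C_{\mathrm{ent}}\le C(1+B_{\log})$. In particular, the entropic Brascamp-Lieb inequality holds if and only if $B_{\log}<\infty$.
\end{itemize}
\end{theorem}

\subsection{A dichotomy}

Fix $0<\eta\le1$ and an integer $J\ge1$, and use the cells of \S2 with this $\eta$. Call a point $z$ \emph{free} if there is a chain $i_0\sim\dots\sim i_J$ with $z\in U_{i_0}$ and $z\in S_{10}(y_{i_l})$ for every $l$. A point that is not free carries a tent of small energy.

\begin{lemma}\label{lem:trap}
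There is $\Lambda=\Lambda(n,J)$ such that, if $z$ is not free, the tent $u=(\eta-D(z,\cdot))_+$ satisfies
\[ V\ge V(z)-J\ \text{ on }\{u>0\},\qquad\mu(u>0)\le\Lambda m(z),\qquad\eta\,\cE(u)\le\Lambda\norm u_2^2. \]
\end{lemma}

\begin{proof}
Let $u(x)>0$. Move from $z$ towards $x$, and stop at the midpoint or upon reaching the level $V(z)+1$, whichever happens first. Call the stopping point $y^*$.

Let $y\in[z,y^*]$, $v=z-y$, and $d=V(z)-V(y)\ge-1$. Both points $y\pm v$ lie on $[x,z]$, along which $D(\cdot,x)$ increases from $0$ to less than $\eta$. Hence
\[ \Delta_y(v)=D(z,x)+D(y-v,x)-2D(y,x)\le\eta. \]
Also $V(y+v)-V(y)=d$, and so $V(y-v)-V(y)\le1-d$. Therefore $\abs v_y\le\max(1,d,1-d)\le2(2+d)$, that is, $z\in S_2(y)$. By \eqref{shadow}, $z\in S_{10}(y_i)$ whenever $U_i$ meets $[z,y^*]$.

Since $z$ is not free, Lemma~\ref{lem:chain} gives $\abs{y^*-z}_z\le C^J$ and $V(y^*)\ge V(z)-J/4$. If $y^*$ is the midpoint, then $\abs{x-z}_z\le2C^J$ and $V(x)\ge V(z)-J/2$. Otherwise $x-z=\lambda(y^*-z)$ with $1\le\lambda\le V(x)-V(z)$. In both cases $V(x)\ge V(z)-J$ and $x\in S_\kappa(z)$ with $\kappa=2C^J+J$. By \eqref{shadow}, this proves the first two assertions.

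On $\{u>0\}$ we have $\inner{V'(x),z-x}\le V(z)-V(x)\le J$. So \eqref{tent} gives $\cE(u)\le\eta(n+J)\mu(u>0)$. On the other hand, if $x\in Q(z,\frac18)$, then $\abs{z-x}_x\le\frac12$ and $D(z,x)\le\eta/2$, by Lemma~\ref{lem:cell}. Thus $\norm u_2^2\ge c\,\eta^2m(z)$, and the last assertion follows.
\end{proof}

\begin{proposition}\label{prop:free}
There is $J=J(n)$ with the following property. If $m(z)\ge1/s$ for every point $z$ that is not free, then for all $f$
\[ \norm f_2^2\le C\eta\,\cE(f)+Cs\norm f_1^2. \]
\end{proposition}

\begin{proof}
Let $f_i$ and $\nu_i$ be the Lebesgue mean and variance of $f$ on $Q_i$. On $Q_i$ we have $0\le D(\cdot,y_i)\le\eta$. Lemma~\ref{lem:poinc} with $\phi=D(\cdot,y_i)$, Jensen's inequality, and bounded overlap give
\[ \sum_im_i\nu_i\le C\eta\,\cE(f),\qquad\sum_im_if_i^2\le C\norm f_2^2,\qquad\sum_im_i\abs{f_i}\le C\norm f_1. \]
If $z$ is free, we apply \eqref{chain2} to its chain. If $z$ is not free and $z\in U_i$, then $m_i\ge c/s$. So for every $z$,
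\[ \tfrac12f(z)^2\le\sum_i\one_{U_i}(z)(f(z)-f_i)^2+\sum_i\one_{S_{10}(y_i)}(z)\Big(\frac2Jf_i^2+CJ\nu_i\Big)+\sum_{m_i\ge c/s}\one_{U_i}(z)f_i^2. \]
Integrate with respect to $\mu$, using \eqref{shadow}. The last sum contributes at most $Cs\sum_i(m_if_i)^2\le Cs\norm f_1^2$. Hence
\[ \norm f_2^2\le\frac{C_1}J\norm f_2^2+CJ\eta\,\cE(f)+Cs\norm f_1^2 \]
with $C_1=C_1(n)$, and we take $J=\lceil2C_1\rceil$.
\end{proof}

From now on $J$ and $\Lambda$ have these values, which depend only on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We begin with Item (i). If $\mu(u>0)\le1/s$, then $\frac s2\norm u_1^2\le\frac12\norm u_2^2$. So \eqref{SBL} gives $b(s)\le2\beta(s/2)$.

For the other inequality put $\eta=2\Lambda b(s)$. If $\eta>1$ there is nothing to prove, since $\beta\le1$. Otherwise let $z$ be a point that is not free. By Lemma~\ref{lem:trap}, its tent satisfies $\norm u_2^2/\cE(u)\ge\eta/\Lambda>b(s)$. By the definition of $b$, we must have $\mu(u>0)>1/s$, and so $m(z)\ge1/(\Lambda s)$. Proposition~\ref{prop:free} now gives $\beta(Cs)\le Cb(s)$.

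We turn to Item (ii). Jensen's inequality gives $\Ent_\mu(u^2)\ge\norm u_2^2\log(1/\mu(u>0))$, so $B_{\log}\le C_{\mathrm{ent}}$. The converse follows from Item (i) by the standard slicing argument, as in \cite{Wan00} and \cite[Proposition~3]{BQR26}. Indeed $\beta(Cs)\le CB_{\log}/\log s$. So there is $k_0=k_0(n)$ such that
\[ \norm h_2^2\le Ck^{-1}B_{\log}\,\cE(h)\qquad\text{whenever }\mu(h\ne0)\le4^{-k},\ k\ge k_0. \]
Let $\norm f_2=1$, and apply this to $h_k=\min((\abs f-2^k)_+,2^k)$. Since $4^k\mu(\abs f>2^{k+1})\le\norm{h_k}_2^2$ and $\sum_k\cE(h_k)\le\cE(f)$,
\[ \Ent_\mu(f^2)\le C+C\sum_{k\ge k_0}k4^k\mu(\abs f>2^{k+1})\le C\norm f_2^2+CB_{\log}\,\cE(f). \]
By homogeneity, the bound by the right-hand side holds for all $f$. Rothaus' lemma \cite{Rot85} states that $\Ent_\mu(f^2)\le\Ent_\mu(\tilde f^2)+2\Var_\mu(f)$ for $\tilde f=f-\int fd\mu$. Combining it with the last estimate for $\tilde f$ and with \eqref{BL} completes the proof.
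\end{proof}

\subsection{Polynomial potentials}

We end with a sufficient condition which involves only the radial second derivative. Recall that the origin is the minimum point of $V$.

\begin{corollary}
Let $V$ be as in Theorem~\ref{thm:stab}, and suppose that $\inner{V''(x)x,x}\le A(1+V(x))$ for all $x$ and some $A\ge1$. Then the entropic inequality \eqref{ent} holds and \eqref{BL} is $L^2$-stable. The condition on $\inner{V''x,x}$ is automatically satisfied when $V$ is a polynomial.
\end{corollary}

\begin{proof}
Let $0<\eta\le1$, and let $z$ be a point that is not free, with $V(z)\ge4J$. Put $\eps=2J/V(z)$ and $x=(1-\eps)z$. Then $V(x)\le V(z)-2J$, so Lemma~\ref{lem:trap} and Taylor's formula give
\[ \eta\le D(z,x)\le2\eps^2A(1+V(z))\le16AJ^2/V(z). \]
Thus every point that is not free satisfies $V(z)\le CA/\eta$, and hence $\abs z\le C_V/\eta$.

On a ray, $v=1+V$ satisfies $r(v+rv')'\le(A+2)(v+rv')$. So $V$ grows at most polynomially, and by convexity so does $\abs{V'}$. For $z$ as above, $N_z$ therefore contains a Euclidean ball of radius $c_V\eta^{C_V}$, and $m(z)\ge e^{-C_V/\eta}$. Proposition~\ref{prop:free} gives $\beta(s)=O(1/\log s)$. The slicing argument above then yields \eqref{ent}, and Theorem~\ref{thm:stab} yields stability.

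Finally, if $V$ is a polynomial of degree $d$, apply Markov's inequality twice to $\tau\mapsto V(\tau x)$ on $[0,1]$. This gives $\inner{V''(x)x,x}\le4d^4V(x)$.
\end{proof}

\begin{thebibliography}{BGG18}

\bibitem[BR03]{BR03} F. Barthe and C. Roberto, \emph{Sobolev inequalities for probability measures on the real line}, Stud. Math. \textbf{159} (2003), 481--497.

\bibitem[BG99]{BG99} S. G. Bobkov and F. G\"otze, \emph{Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal. \textbf{163} (1999), 1--28.

\bibitem[BL00]{BL00} S. G. Bobkov and M. Ledoux, \emph{From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal. \textbf{10} (2000), 1028--1052.

\bibitem[BGG18]{BGG18} F. Bolley, I. Gentil, and A. Guillin, \emph{Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp-Lieb inequalities}, Ann. Probab. \textbf{46} (2018), 261--301.

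\bibitem[BQR26]{BQR26} K. J. B\"or\"oczky, Y. Qiu, and C. Roberto, \emph{$L^2$-stability for the variance Brascamp-Lieb inequality}, arXiv:2602.13679 (2026).

\bibitem[BL76]{BL76} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem[Cor17]{CE17} D. Cordero-Erausquin, \emph{Transport inequalities for log-concave measures, quantitative forms, and applications}, Canad. J. Math. \textbf{69} (2017), 481--501.

\bibitem[DM23]{DM23} A. Delalande and Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J. \textbf{172} (2023), 3321--3357.

\bibitem[ELR70]{ELR70} G. Ewald, D. G. Larman, and C. A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika \textbf{17} (1970), 1--20.

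\bibitem[Har08]{Har08} G. Harg\'e, \emph{Reinforcement of an inequality due to Brascamp and Lieb}, J. Funct. Anal. \textbf{254} (2008), 267--300.

\bibitem[H\"or83]{Hor83} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem[KM16]{KM16} A. V. Kolesnikov and E. Milman, \emph{Riemannian metrics on convex sets with applications to Poincar\'e and log-Sobolev inequalities}, Calc. Var. Partial Differential Equations \textbf{55} (2016); arXiv:1510.02971.

\bibitem[LLR26]{LLR26} N. Lam, G. Lu, and A. Russanov, \emph{The stability of sharp Poincar\'e and Brascamp-Lieb inequalities with full monomial weights}, arXiv:2610.10337 (2026).

\bibitem[Mac52]{Mac52} A. M. Macbeath, \emph{A theorem on non-homogeneous lattices}, Ann. of Math. \textbf{56} (1952), 269--293.

\bibitem[MR25]{MR25} J. M. Machado and J. P. G. Ramos, \emph{Quantitative stability for the Brascamp-Lieb inequality and moment measures}, arXiv:2511.22636 (2025).

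\bibitem[Muc72]{Muc72} B. Muckenhoupt, \emph{Hardy's inequality with weights}, Stud. Math. \textbf{44} (1972), 31--38.

\bibitem[Rot85]{Rot85} O. S. Rothaus, \emph{Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities}, J. Funct. Anal. \textbf{64} (1985), 296--313.

\bibitem[Wan00]{Wan00} F.-Y. Wang, \emph{Functional inequalities for empty essential spectrum}, J. Funct. Anal. \textbf{170} (2000), 219--245.

\end{thebibliography}

\end{document}
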